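# Limits of Optimized Gossip on Preferential Attachment Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** Boyd, Ghosh, Prabhakar and Shah showed that the averaging time of a gossip algorithm is governed by a spectral gap, which can be maximized by semidefinite programming. We determine what this optimization is worth on their model of the Internet, the preferential attachment graph with $n$ nodes and $m\ge2$ edges per node. We allow any degree exponent $2+a>2$; their model is $a=1$. All results hold with high probability as $n\to\infty$ with $m$ and $a$ fixed.

We prove that the natural algorithm, in which a node calls a random neighbor, has a gap bounded away from zero. This confirms a conjecture of those authors, and it shows that no gossip matrix improves on the natural one by more than a constant factor. For $a=1$, the best possible improvement in the gap tends to exactly $2$ as $m\to\infty$.

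We also find a sharp threshold for symmetric gossip matrices, and for synchronous algorithms that average over matchings. If $a(m-1)>1$, the best such algorithms reach constant accuracy in constant time. Otherwise they take time $n^{1-ma/(1+a)+o(1)}$.

## I. INTRODUCTION

In a gossip algorithm, each node of a network occasionally calls a neighbor, and the two replace their values by their average. The simplest rule, called the *natural* algorithm, chooses the neighbor as a random walk would. Boyd, Ghosh, Prabhakar and Shah [BGPS05] showed how to compute the best calling probabilities instead. That computation is costly, so one would like to know how much it can gain.

For the preferential attachment model of the Internet, [BGPS05, Theorem 8] states that the optimal algorithm averages in a time independent of the size of the network. The natural algorithm is left open. Footnote 3 of that paper conjectures that it is fast too, because the random walk on this graph has a constant spectral gap.

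A small example shows that this reason is not enough. Take a clique on $n/2$ nodes and attach $n/2$ leaves to one of its nodes, $z$. The random walk has a constant spectral gap, and gossip takes constant time if everyone calls $z$. Under the natural algorithm, however, the star around $z$ talks to the rest of the graph only $O(1)$ times per unit time, so averaging takes time $\Omega(n)$. An edge between two nodes of high degree counts fully for the random walk, but it is almost never used by natural gossip. Preferential attachment creates many such edges.

We prove the conjecture by showing that every small set of nodes is either sparse or frequently called. The estimate behind this dichotomy also lets us determine the performance of the optimized algorithms.

### A. Problem Formulation and Definitions

- **Algorithm $\mathcal A(P)$.** The nodes are $V=\{1,\dots,n\}$, each with a rate 1 Poisson clock. A *gossip matrix* $P$ is nonnegative, is supported on the edges and the diagonal, and has row sums at most 1. When its clock ticks, node $i$ averages with $j$ with probability $P_{ij}$, and otherwise stays idle. Put
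$$\mathcal E_P(f)=\frac12\sum_{i,j}P_{ij}(f_i-f_j)^2,\qquad \gamma(P)=\min_{0\ne f\perp\mathbf 1}\frac{\mathcal E_P(f)}{\|f\|^2}.$$
In the notation of [BGPS05], $\gamma(P)=n(1-\lambda_2(W))$.

- **Network.** Fix an integer $m\ge2$ and a real $a>0$, and let $N=mn$. The *points* $1,\dots,N$ arrive in order. Point $t\ge2$ chooses a parent $p(t)<t$, picking $v$ with probability proportional to $a$ plus the current number of children of $v$. Set $p(1)=1$. Node $i$ consists of the points $m(i-1)+1,\dots,mi$, and $[t]$ denotes the node containing $t$. Every point $t$ contributes an edge between $[t]$ and $[p(t)]$. Loops and parallel edges are kept. The degree of node $i$ is $d_i=m+\#\{t\ge2:[p(t)]=i\}$, and $A$ is the adjacency matrix, with row sums $d_i$. The degree exponent is $2+a$. The case $a=1$ is the model of [MPS03] used in [BGPS05]. We write
$$\chi=\frac a{1+a}.$$

- **Quantities of interest.** The natural algorithm has $P_{ij}=A_{ij}/d_i$, and its gap is $\gamma_{\rm nat}$. Let $\gamma^*$ be the largest gap of any gossip matrix, and $\gamma_{\rm sym}$ the largest gap of a symmetric one. Taking the trace of $\mathcal E_P$ gives
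$$\gamma_{\rm nat},\ \gamma_{\rm sym}\le\gamma^*\le n/(n-1).\tag{1}$$

A vector or matrix evaluated on sets means the sum of its entries, as in $d(S)$ or $P(S,T)$. We write $\mathcal E_P(S)$ for $\mathcal E_P(\mathbf 1_S)$, and $\Gamma(S)$ for the set of nodes outside $S$ with a neighbor in $S$. The rate at which the natural algorithm calls node $j$ is $r_j=\sum_iA_{ij}/d_i$. "Whp" means with probability tending to 1 as $n\to\infty$, with all other parameters fixed.

We use the following form of Cheeger's inequality, which needs no bound on column sums.

**Lemma 1:** Let $0<h\le1$. If $\mathcal E_P(S)\ge h|S|$ whenever $|S|\le n/2$, then $\gamma(P)\ge h^2/8$.

*Proof:* Let $g\ge0$ be supported on at most $n/2$ nodes. Integrate over the level sets of $g^2$, and use $|g_i^2-g_j^2|\le(g_i-g_j)^2+2g_i|g_i-g_j|$ and Cauchy–Schwarz. This gives
$$h\|g\|^2\le\frac12\sum_{i,j}P_{ij}|g_i^2-g_j^2|\le\mathcal E_P(g)+\|g\|\sqrt{2\mathcal E_P(g)}.$$
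Hence $\mathcal E_P(g)\ge h^2\|g\|^2/8$. Apply this to the positive and negative parts of $f$ minus its median, and add. ∎

### B. Previous Results

The $\epsilon$-averaging time is the time needed, from the worst $x(0)$, to have $\|x-x_{\rm ave}\mathbf 1\|<\epsilon\|x(0)\|$ with probability at least $1-\epsilon$. We measure it in units of $n$ clock ticks.

**Theorem 1 ([BGPS05]):** For $n\ge3$ and $\epsilon\le1/4$, the $\epsilon$-averaging time of $\mathcal A(P)$ is $\Theta(\gamma(P)^{-1}\log\epsilon^{-1})$.

For $a=1$, constant edge expansion was proved in [MPS03] and sharpened in [MRSS26], and cutoff for the random walk was proved in [SY26]. Expansion of sets of linear size is known in greater generality [HHR23]. As the example above shows, expansion alone does not give a constant bound on $\gamma_{\rm nat}$. Rumor spreading with the natural contacts is analyzed in [DFF12]. But a rumor needs only one contact to cross a cut, whereas averaging needs a number proportional to the size of the smaller side.

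For large $m$, standard versions of the model are known to have vertex expansion [Pit21] and perfect matchings [FPPR19]. Vertex expansion controls the fastest reversible chain, with a loss of a square and a logarithm [OZ22]. We use the weighted version of this fact.

**Theorem 2 ([KLT22]):** Give the nodes of a graph positive weights $k_i$. Suppose that $0<\phi\le1$ and that $k(\Gamma(S))\ge\phi\,k(S)$ whenever $k(S)\le k(V)/2$. Then some Markov chain on the graph, with holding allowed, is reversible for $k$ and has spectral gap $\Omega(\phi^2/\log n)$.

### C. Our Results

**Theorem 3:** For every $m\ge2$ and $a>0$ there is $c>0$ such that whp
$$c\le\gamma_{\rm nat}\le\tfrac12+o(1).$$

By (1), optimization gains at most a constant factor.

The argument for Theorem 8 of [BGPS05] replaces $P$ by $(P+P^T)/2$, which need not be a gossip matrix. Our second result gives the true cost of requiring symmetry. Note that $m\chi>1$ is equivalent to $a(m-1)>1$.

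**Theorem 4:** Let $m\ge2$ and $a>0$. If $m\chi>1$, there is $c>0$ such that $\gamma_{\rm sym}\ge c$ whp. If $m\chi\le1$, then whp
$$\gamma_{\rm sym}=n^{-(1-m\chi)+o(1)}.$$

The third result identifies the gain in the model of [BGPS05] when $m$ is large.

**Theorem 5:** Let $a=1$. For every $\delta>0$ there is $m_0$ such that, for each fixed $m\ge m_0$, whp
$$|\gamma_{\rm nat}-\tfrac12|\le\delta,\qquad 1-\delta\le\gamma_{\rm sym}\le\gamma^*\le1+\delta.$$

Sections II, III and IV prove these theorems in turn. Section V draws the consequences for the asynchronous and synchronous time models.

## II. PROOF OF THEOREM 3

### A. The Urn Representation

We use the Pólya urn representation introduced in [BBCS14]. Put $b_t=(1+a)(t-1)$, and let $\psi_t\sim\mathrm{Beta}(a,b_t)$ be independent for $t\ge2$, with $\psi_1=1$. Given $\psi$, draw the parents independently, with
$$\Pr(p(t)=v\mid\psi)=\psi_v\prod_{v<j<t}(1-\psi_j).$$

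To check that this is our model, fix a tree. Let $c_v$ count the children of $v$, and let $q_v=\#\{t>v:p(t)<v\}$. For $2\le v<N$ we have $c_v+q_v=q_{v+1}+1$. So, with rising factorials,
$$E\,\psi_v^{c_v}(1-\psi_v)^{q_v}=\frac{(a)_{c_v}(b_v)_{q_v}}{(b_{v+1}-1)(b_{v+1})_{q_{v+1}}}.$$
The product telescopes to $\prod_{v\ge1}(a)_{c_v}\big/\prod_{t=2}^N(b_t-1)$, which is the probability of the tree under sequential attachment.

Define $X_t$, up to a common factor, by $X_{t-1}=(1-\psi_t)X_t$. Put
$$y_t=N\psi_tX_t/X_N,\qquad z_t=X_N/X_{t-1}\ \ (t\ge2),\qquad z_1=N/y_1.$$
Then $\sum_ty_t=N$, each $z_t\ge1$, and
$$\Pr(p(t)=v\mid\psi)=y_vz_t/N\qquad(v<t,\text{ or }v=t=1).\tag{2}$$
For a set $S$ of nodes, $\hat S$ is its set of points, and $y(S)=y(\hat S)$.

Fix $\theta\in(0,\chi)$; unless stated otherwise, $\theta=2\chi/3$. Constants $C$ may change from line to line. *They depend only on $a$ and $\theta$, and never on $m$.* For $t\ge2$, the beta density shows that
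$$\zeta_t:=t\psi_t\ \text{ has density at most }\ Cx^{a-1}e^{-ax/2}.\tag{3}$$

**Lemma 2:** There is $t_0=t_0(n)\to\infty$, with $t_0\le\log N$, such that the following event $\mathcal G$ holds whp.

1. Uniformly for $t_0<t\le N$, $\ y_t=(1+o(1))\zeta_t(N/t)^{1-\chi}$ and $z_t=(1+o(1))(N/t)^\chi$.
2. For $t\le t_0$, $\ N^{1-\chi}/\log N\le y_t\le N^{1-\chi}\log N$ and $z_t\le N^\chi\log N$.
3. Every set $S$ of nodes has $y(S)\le CN(|S|/n)^\theta$.

*Proof:* The independent variables $-\log(1-\psi_t)$ have mean $\chi/t+O(t^{-2})$ and variance $O(t^{-2})$. So $X_t/t^\chi$ converges almost surely to a positive finite limit. This gives item 1. It also gives item 2, provided $t_0$ grows slowly enough.

Let $\rho=1/(1-\theta)$, so that $\rho(1-\chi)<1$. The sum $\sum_{t=2}^N\zeta_t^\rho(N/t)^{\rho(1-\chi)}$ has mean at most $CN$ and variance $o(N^2)$. With items 1 and 2, this gives $\sum_ty_t^\rho\le CN$ whp. Hölder's inequality now gives item 3. ∎

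We take $n$ large enough that the factors $1+o(1)$ lie in $[1/2,2]$.

### B. Small Sets

An old point is unusually likely to have its parent in a given small set, because $z_t$ is large. It is also unusually unlikely to receive few calls. The next lemma, which is our main estimate, shows that these two effects cancel.

**Lemma 3:** Let $U\neq\emptyset$ and $T$ be fixed sets of nodes, let $B\ge1$ and $j\ge0$, and put $q=|U|/n+(|T|/n)^\theta$. Consider the event that $\mathcal G$ holds, $r(U)\le B|U|$, and at least $j$ points of $\hat U$ have parents in $\hat U\cup\hat T$. Its probability is at most
$$e^{CBm|U|}q^{\,j}.$$

*Proof:* We may assume that $q\le1$. There are at most $2^{m|U|}$ sets $F\subset\hat U$ of size $\lceil j\rceil$. So it is enough to prove the bound for one such $F$, with the requirement $p(F)\subset\hat U\cup\hat T$. Let $O$ be the set of nodes $i\in U$ with $i\le n/2$.

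*Revealing the parents backwards.* Condition on $\psi$, and reveal $p(N),p(N-1),\dots$ in this order. Call a node $i>n/2$ *quiet* if it receives at most $4m$ edges from younger nodes. This is decided before the parents of its own points are revealed. A quiet node has degree at most $6m$. There are always at least $n/4$ quiet nodes, because the graph has $mn$ edges.

Let $Z$ count the points of quiet nodes whose parents lie in $\hat O$. Then $Z\le6m\,r(U)$. For a point $t$ of a quiet node, set
$$Y_t=\exp\Big(\frac{y(O)}{2N}-\mathbf 1\{p(t)\in\hat O\}\Big),$$
and set $Y_t=1$ for all other points. By (2), the indicator equals 1 with conditional probability at least $y(O)/N$. Hence $Y_t$ has conditional mean at most 1. Also $Y_t\le2$.

On the event $r(U)\le B|U|$ we have $\prod_tY_t\ge\exp(y(O)/8-6Bm|U|)$. Taking successive conditional expectations of $\prod_tY_t\prod_{t\in F}\mathbf 1\{p(t)\in\hat U\cup\hat T\}$ therefore gives
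$$\Pr\big(r(U)\le B|U|,\ p(F)\subset\hat U\cup\hat T\mid\psi\big)\le e^{6Bm|U|-y(O)/8}\prod_{t\in F}\frac{2z_t(y(U)+y(T))}N.\tag{4}$$

*Averaging over the weights.* Let $b=\min\{1/16,a/24\}$. On $\mathcal G$,
$$\frac{y(U)+y(T)}N\le Cq\Big(1+\frac{y(U)}{m|U|}\Big)\le\frac{Cq}b\exp\Big(\frac{b\,y(U)}{m|U|}\Big).$$
Since $|F|\le m|U|$ and $z_t\ge1$, the right side of (4) is at most
$$e^{CBm|U|}q^{\,j}\prod_{t\in\hat O}z_te^{-y_t/16}\prod_{t\in\hat U\setminus\hat O}z_te^{by_t}.$$

On $\mathcal G$, each factor in these products is bounded by a function of $\zeta_t$ whose mean is at most $C$. There are three cases.

- If $t\notin\hat O$, then $t\ge N/3$. The factor is at most $6e^{a\zeta_t/4}$, and (3) applies.
- If $t\le t_0$, the factor is at most 1 for large $n$.
- For the remaining $t\in\hat O$, the factor is at most $2(N/t)^\chi\exp(-\zeta_t(N/t)^{1-\chi}/32)$. By (3), the mean of this is at most $C(N/t)^{\chi-a(1-\chi)}$. The exponent is zero, since $a(1-\chi)=\chi$.

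The $\zeta_t$ are independent, so the lemma follows. ∎

Our union bounds will all have the following form. For fixed $\Lambda,\nu>0$ and $\kappa\ge1$, writing $x=\kappa s/n$,
$$\sum_{s\ge1:\ x\le e^{-2\Lambda/\nu}}(e^\Lambda x^\nu)^s\longrightarrow0.\tag{5}$$
Indeed, the $s$-th term is at most $e^{-\Lambda s}$, and it tends to zero for fixed $s$.

Let $e(S)$ be the number of edges inside $S$, including loops.

**Lemma 4:** Let $B\ge1$, $\beta\ge5/4$ and $\sigma=\exp(-CBm/\beta)$. Whp every $S$ with $|S|\le\sigma n$ satisfies $r(S)>B|S|$ or $e(S)\le\beta|S|$.

*Proof:* Apply Lemma 3 with $U=S$, $T=\emptyset$ and $j=\beta|S|$. There are at most $(en/s)^s$ sets of size $s$, and together they contribute at most $(e^{CBm}(s/n)^{\beta-1})^s$. Since $\beta-1\ge\beta/5$, the claim follows from (5). ∎

### C. Large Sets

Statements like the next one are known [MPS03], [HHR23]. We give a short proof for our model by sprinkling, in the manner of [AKS82].

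**Lemma 5:**

1. For every $\delta>0$ there is $\sigma>0$ such that whp $d(S)<\delta n$ whenever $|S|\le\sigma n$.
2. For every $\sigma>0$ there are $\alpha>0$ and $K$ such that whp the following holds. Every $S$ with $\sigma n\le|S|\le n/2$ is joined to its complement by at least $\alpha n$ edges whose endpoints both have degree at most $K$.

*Proof:* For item 1, condition on $\psi\in\mathcal G$, and assume $\delta\le1$. Each point $t>\delta n/4$ has its parent in $\hat S$ with probability at most $Cm\sigma^\theta/\delta$. The probability that at least $\delta n/4$ of them do is at most $2^N(Cm\sigma^\theta/\delta)^{\delta n/4}$, which is below $4^{-n}$ for small $\sigma$. So whp $d(S)\le m\sigma n+\delta n/2$ for all such $S$.

For item 2, Lemma 2, (3) and the law of large numbers give $\eta>0$ such that whp $y(\{j\})\ge\eta$ for all but $\sigma n/4$ nodes $j$. Condition on such a $\psi$. The edges contributed by the first points of the nodes $2,\dots,n$ form a spanning tree, on which we also condition. A set is determined, up to complementation, by the tree edges that it cuts. So at most $2(e/(2\alpha))^{2\alpha n}$ sets cut fewer than $2\alpha n$ tree edges.

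Fix one such set, with size in the given range. It separates at least $\sigma n^2/2$ pairs $j<i$, and at least $\sigma n^2/4$ of these have $y(\{j\})\ge\eta$. By (2), the second points of the nodes contribute at least $\mu n$ crossing edges in expectation, where $\mu=\sigma\eta/(4m)$. These edges are independent. So there are fewer than $\mu n/2$ of them with probability at most $e^{-\mu n/8}$.

For small $\alpha$, a union bound shows that whp every set in the range has $2\alpha n$ crossing edges. At most $2mn/K$ nodes have degree above $K$. By item 1, they meet fewer than $\alpha n$ edges when $K$ is large. ∎

### D. Lower Bound

Let $P$ be the natural matrix. Take $\sigma$ from Lemma 4 with $B=2$ and $\beta=5/4$, and let $s=|S|\le\sigma n$. If $r(S)>2s$, then $P(S^c,S)\ge r(S)-s\ge s$.

Otherwise $e(S)\le5s/4$. Then at least $(m-5/4)s\ge3ms/8$ points of $\hat S$ have parents outside $\hat S$. Hence the set $S'$ of nodes in $S$ with an edge leaving $S$ has size at least $3s/8$. Each $i\in S'$ has $P(i,S^c)\ge1/(1+A(i,S))$. Since $A(S,S)\le2e(S)$, Cauchy–Schwarz gives
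$$P(S,S^c)\ge\frac{|S'|^2}{s+2e(S)}\ge\frac s{25}.$$
In both cases $\mathcal E_P(S)\ge s/50$.

If $\sigma n\le|S|\le n/2$, Lemma 5 gives $\mathcal E_P(S)\ge\alpha n/K$. Lemma 1 now shows that $\gamma_{\rm nat}\ge c$.

### E. Upper Bound

**Lemma 6:** Let $H$ be a set of points, determined by $\psi$, that lie in nodes $i\le n/2$. Suppose that $n(y(H)/N)^m\ge h_n$ on $\mathcal G$, where $h_n\to\infty$. Then whp there are $\Omega(h_n)$ nodes of degree $m$ all of whose points have parents in $H$.

*Proof:* Condition on $\psi\in\mathcal G$, and let $L$ consist of the last $\lfloor\delta n\rfloor$ nodes. For a small constant $\delta$, each point of $\hat L$ has its parent in $\hat L$ with probability at most $C\delta^\theta\le1/(4m)$. So whp at least half of the nodes in $L$ receive no edge from a younger node.

When parents are revealed backwards, each such node is recognized before its own parents are drawn. All of its parents then fall in $H$ with conditional probability at least $(y(H)/N)^m$. Comparison with a binomial variable on $\lceil|L|/2\rceil$ trials proves the lemma. ∎

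Let $t_1=\lfloor N^{1-1/m}\rfloor$ and $H=\{t\le t_1:y_t\ge\log^2N\}$. On $\mathcal G$,
$$\frac{y(H)}N\ge\frac1{z_{t_1+1}}-\frac{t_1\log^2N}N\ge\frac14N^{-\chi/m}.$$
By (2) and the Chernoff bound, whp every point of $H$ has at least $\frac14\log^2N$ children. Lemma 6 therefore gives a node $i$ with $r_i\le4m/\log^2N$. Testing on the centered indicator of this node gives
$$\gamma_{\rm nat}\le\frac n{n-1}\cdot\frac{1+r_i}2=\frac12+o(1).$$
This completes the proof of Theorem 3. ∎

## III. OPTIMAL SYMMETRIC ALGORITHM

Under a symmetric matrix, no node is called at a rate above 1. So we must count the nodes on the boundary of a set, and not only the edges.

**Lemma 7:** Let $0\le\omega<1$ and $k_j=\min\{n^\omega,1+r_j\}$, and suppose that
$$1<\kappa<m\min\{1,\chi/(1-\omega)\}.$$
There is $\sigma>0$ such that whp $k(\Gamma(S))\ge(\kappa-1)|S|$ whenever $|S|\le\sigma n$. If $a=1$, $\omega=0$ and $m\ge6\kappa$, then $\sigma$ can be chosen to depend only on $\kappa$.

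*Proof:* Choose $\theta<\chi$ so that $\mu=\min\{1,\theta/(1-\omega)\}$ satisfies $\mu m>\kappa$. Suppose that $S$ violates the claim. Write $s=|S|$ and $x=\kappa s/n\le1$, and put
$$T=\{j\in\Gamma(S):k_j=n^\omega\},\qquad U=(S\cup\Gamma(S))\setminus T.$$
Then $|U\cup T|\le\kappa s$, and all $ms$ points of $\hat S$ have parents in $\hat U\cup\hat T$. Only the nodes of $S\cup\Gamma(S)$ can call $S$, so
$$r(U)\le s+|\Gamma(S)|+k(\Gamma(S))\le2\kappa|U|.$$

We also have $|T|\le xn^{1-\omega}$. If $T$ is nonempty, this forces $x\ge n^{\omega-1}$, and hence $|T|/n\le xn^{-\omega}\le x^{1/(1-\omega)}$. Thus $q\le2x^\mu$ in Lemma 3.

There are at most $(3e/x)^{\kappa s}$ choices of $(S,U,T)$. By Lemma 3 with $j=ms$, together they contribute at most $(e^{C\kappa^2m}x^{\mu m-\kappa})^s$. Now apply (5). For the last assertion take $\theta=1/3$, so that $\mu m-\kappa\ge m/6$. ∎

For $\omega=0$, the lemma says that $|S\cup\Gamma(S)|\ge\kappa|S|$. By the max-flow min-cut theorem, every $D$ with $|D|\le\sigma n$ then has a *spreading matrix*. This is a nonnegative matrix $Q$, supported on the edges and the diagonal, whose row sums are 1 on $D$ and 0 elsewhere, and whose column sums are at most $1/\kappa$.

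### A. Above the Threshold

Suppose that $m\chi>1$. Fix $1<\kappa<m\chi$, and take $\sigma$ from Lemma 7 with $\omega=0$. Choose an integer $\ell\ge1$ with $\kappa^{1-\ell}\le(\kappa-1)/2$.

Let $D_0$ be the set of nodes of degree above $K$, and let $D_{i+1}=D_i\cup\Gamma(D_i)$. Repeated use of Lemma 5(1) shows that $|D_\ell|\le\sigma n$ whp, if $K$ is a large enough constant. We take $K$ large enough for Lemma 5(2) as well.

Let $Q$ be a spreading matrix for $D_\ell$, and let $A'$ be $A$ with the rows and columns of $D_0$ set to zero. Then
$$P=\tfrac13\big(Q+Q^T+A'/K\big)$$
is a symmetric gossip matrix.

Let $s=|S|\le\sigma n$ and $s_i=|S\cap D_i|$. For $1\le i\le\ell$, the rows of $Q$ in $S\cap D_i$ are supported in $D_{i+1}$. Therefore $s_i\le Q(S,S^c)+s_{i+1}/\kappa$. Iterating,
$$s_1\le\frac\kappa{\kappa-1}Q(S,S^c)+\kappa^{-\ell}s.$$
Every edge that meets $S\setminus D_1$ is counted in $A'$. So Lemma 7, applied to $S\setminus D_1$, gives $A'(S,S^c)\ge\kappa(s-s_1)-s$. Combining the two inequalities,
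$$A'(S,S^c)+\frac{\kappa^2}{\kappa-1}Q(S,S^c)\ge\frac{\kappa-1}2\,s.$$
Thus $\mathcal E_P(S)=\Omega(|S|)$ for small sets. Lemma 5(2) gives the same for $\sigma n\le|S|\le n/2$. By Lemma 1, $\gamma_{\rm sym}\ge c$.

### B. At and Below the Threshold

*Upper bound.* If $m\chi=1$, the bound follows from (1). If $m\chi<1$, apply Lemma 6 with $H=\{1\}$ and $h_n=n(N^\chi\log N)^{-m}$. Whp there is a set $S$ such that
$$n^{1-m\chi-o(1)}\le|S|\le n/2,\quad\text{and node 1 is the only neighbor of each node of }S.\tag{6}$$
For symmetric $P$ we have $\mathcal E_P(S)=P(1,S)\le1$. Hence $\gamma_{\rm sym}\le2/|S|$.

*Lower bound.* Fix $\omega\in(1-m\chi,1)$, and take $k$, $\kappa$ and $\sigma$ as in Lemma 7. Note that $1\le k_j\le d_j$ and $k(V)\le2n$. We verify the hypothesis of Theorem 2 with a constant $\phi$.

If $|S|\le\sigma n$, then
$$k(S)\le|S|+r(S)\le2|S|+|\Gamma(S)|\le\Big(\frac2{\kappa-1}+1\Big)k(\Gamma(S)).$$

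Now let $|S|>\sigma n$ and $k(S)\le k(V)/2$. Then $d(S^c)\ge n/2$, so $|S^c|=\Omega(n)$ by Lemma 5(1). By Lemma 5(2), $\Omega(n)$ edges leave $S$. A second use of Lemma 5(1) gives $|\Gamma(S)|=\Omega(n)$, while $k(S)\le n$.

Theorem 2 now supplies a chain $R$, reversible for $k$, with gap $\Omega(1/\log n)$. The matrix $P_{ij}=n^{-\omega}k_iR_{ij}$ is a symmetric gossip matrix. For $f\perp\mathbf 1$,
$$\mathcal E_P(f)\ge\frac{c\,n^{-\omega}}{\log n}\min_{b\in\mathbb R}\sum_ik_i(f_i-b)^2\ge\frac{c\,n^{-\omega}}{\log n}\|f\|^2.$$
Since $\omega$ can be arbitrarily close to $1-m\chi$, Theorem 4 follows. ∎

## IV. OPTIMAL VERSUS NATURAL AVERAGING

In this section $a=1$. Fix $0<\delta\le1/8$. We choose $\sigma$, then $\eta$, then $m$, and finally let $n\to\infty$.

### A. Combining Two Scales

We treat the large and small entries of a test vector separately, in the spirit of [FKS89]. Write $\pi_i=\frac12\sum_j(P_{ij}+P_{ji})$, and let $\bar h$ be the mean of a vector $h$.

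**Lemma 8:** For every $\sigma\in(0,1]$, the following holds whenever $\eta>0$ is small enough in terms of $\delta$ and $\sigma$. Let $0<\lambda\le1$, and suppose that

1. $\pi_i\ge\lambda$ for all $i$;
2. $P(S,S)\le4\delta\,\pi(S)$ whenever $|S|\le\sigma n$;
3. $\mathcal E_P(h)\ge\lambda\|h-\bar h\mathbf 1\|^2-6\eta n$ for all $h\in[-1,1]^V$.

Then $\gamma(P)\ge\lambda-4\sqrt\delta$.

*Proof:* Let $g$ be supported on at most $\sigma n$ nodes. Integrating condition 2 over level sets gives $\sum P_{ij}\min(g_i^2,g_j^2)\le4\delta\sum\pi_ig_i^2$. Also $\sum P_{ij}\max(g_i^2,g_j^2)\le2\sum\pi_ig_i^2$. By Cauchy–Schwarz,
$$\mathcal E_P(g)=\sum_i\pi_ig_i^2-\sum_{i,j}P_{ij}g_ig_j\ge(1-\sqrt{8\delta})\sum_i\pi_ig_i^2\ge(\lambda-3\sqrt\delta)\|g\|^2.$$

Now let $f\perp\mathbf 1$ with $\|f\|^2=n$. For $L\in\{2^j/\sqrt\sigma:0\le j<J\}$, let $h$ be $f$ clipped to $[-L,L]$, and let $g=f-h$. Then $g$ is supported on at most $\sigma n$ nodes. Both $g$ and $h$ are nondecreasing functions of $f$, so $\mathcal E_P(f)\ge\mathcal E_P(g)+\mathcal E_P(h)$.

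The sum of $\langle g,h\rangle=\sum_iL(|f_i|-L)_+$ over the $J$ values of $L$ is at most $2n$. Choose $L$ with $\langle g,h\rangle\le2n/J$. Then $|\bar h|=|\bar g|\le2/J$, and so $\|g\|^2+\|h-\bar h\mathbf 1\|^2\ge(1-8/J)n$. Applying condition 3 to $h/L$, we obtain
$$\mathcal E_P(f)/n\ge\lambda-3\sqrt\delta-8/J-6\eta4^J/\sigma.$$
Choose $J$, and then $\eta$, so that the last two terms total at most $\sqrt\delta$. ∎

### B. Reweighting the Edges

Put $u_i=\sqrt{i/n}$, and define
$$M_{ij}=2u_iu_jA_{ij}/m\quad(i\ne j),\qquad M_{ii}=0.$$
These weights undo the bias towards old nodes.

**Lemma 9:** There is $\sigma=\sigma(\delta)>0$ such that, for every $\eta>0$ and all large enough $m$, whp
$$M(S,S)\le\delta|S|\quad\text{whenever }|S|\le\sigma n,\tag{7}$$
$$|f^TMg-n\bar f\bar g|\le\eta n\quad\text{for all }f,g\in[-1,1]^V,\tag{8}$$
$$\sum_i|u_id_i/m-1|\le\eta n.\tag{9}$$

*Proof:* *Small sets.* Condition on $\psi\in\mathcal G$, and let $s=|S|$. We have
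$$M(S,S)\le\frac4m\sum_{t\in\hat S}I_t,\qquad I_t=u_{[t]}^2\mathbf 1\{p(t)\in\hat S\}\in[0,1].$$
Lemma 2 gives $z_tu_{[t]}^2\le4$ for large $n$, so $EI_t\le C(s/n)^{1/3}$. Taking $e^\tau=(n/s)^{1/3}$, we get $Ee^{\tau I_t}\le1+e^\tau EI_t\le e^C$. The $I_t$ are independent, so (7) fails for $S$ with probability at most $e^{Cms}(s/n)^{\delta ms/12}$.

For $m\ge24/\delta$, the sum over all sets of size $s$ is at most $(e^{Cm}(s/n)^{\delta m/24})^s$. By (5), we may take $\sigma=e^{-C/\delta}$.

*Conditional means.* For $j>\sqrt n$, put $\xi_j=\frac2m\sum_{[t]=j}\zeta_t$. These variables are independent, with mean $1+o(1)$ and variance at most $C/m$. So whp $\sum_j|\xi_j-1|\le Cn/\sqrt m$. By (2) and Lemma 2, uniformly for $j>\sqrt n$ and $i>j$,
$$E[M_{ij}\mid\psi]=(1+o(1))\frac{\xi_j}n,\qquad\frac{u_j}mE[d_j\mid\psi]=u_j+\xi_j(1-u_j+o(1)).$$
The second formula uses $N^{-1}\sum_{t>v}\sqrt{N/t}=2(1-\sqrt{v/N})+o(1)$.

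Nodes $j\le\sqrt n$ have $u_j\le n^{-1/4}$, and they contribute $o(n)$ to each of the sums below. Hence whp
$$\sum_{i,j}\Big|E[M_{ij}\mid\psi]-\frac1n\Big|+\sum_j\Big|\frac{u_j}mE[d_j\mid\psi]-1\Big|\le\frac{Cn}{\sqrt m}.$$

*Fluctuations.* Fix sign vectors $f$ and $g$. Given $\psi$, each of $f^TMg$ and $\sum_ig_iu_id_i/m$ is a constant plus a sum of at most $N$ independent terms in $[-4/m,4/m]$. By Hoeffding's inequality, each deviates from its conditional mean by $\eta n/2$ with probability at most $2e^{-\eta^2mn/128}$.

For large $m$, this allows a union bound over the $4^n$ pairs of sign vectors. Then (9) follows, and so does (8), by bilinearity. ∎

Applying (8) to the pairs $(h^2,\mathbf 1)$ and $(h,h)$ gives
$$\mathcal E_M(h)\ge\|h-\bar h\mathbf 1\|^2-2\eta n\qquad(h\in[-1,1]^V).\tag{10}$$

### C. Proof of Theorem 5

Choose $\sigma$ small enough for Lemma 9, for Lemma 4 with $B=1/\delta$ and $\beta=\delta m$, and for Lemma 7 with $\omega=0$ and $\kappa=1/\delta$. For large $m$, this choice depends only on $\delta$. Then choose $\eta\le\delta\sigma/3$ small enough for Lemma 8.

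*The natural algorithm.* Here $\pi_i=(1+r_i)/2\ge1/2$. Let $|S|\le\sigma n$. If $r(S)>|S|/\delta$, then $P(S,S)\le|S|\le2\delta\pi(S)$. Otherwise Lemma 4 gives $P(S,S)\le2e(S)/m\le4\delta\pi(S)$.

For $h\in[-1,1]^V$, replacing $1/d_i$ by $u_i/m$ changes $\mathcal E_P(h)$ by at most $2\eta n$, by (9). Since $u_iA_{ij}/m\ge M_{ij}/2$, (10) gives
$$\mathcal E_P(h)\ge\tfrac12\|h-\bar h\mathbf 1\|^2-3\eta n.$$
By Lemma 8, $\gamma_{\rm nat}\ge\frac12-4\sqrt\delta$. Theorem 3 supplies the upper bound.

*A nearly optimal algorithm.* Most rows of $M$ have sums close to 1, but a single deficient row would spoil the gap. We therefore trim the heavy rows and fill the light ones.

Let $\rho_i$ be the row sums of $M$. By (8), $\sum_i|\rho_i-1|\le\eta n$. Put
$$M'_{ij}=M_{ij}/\max\{1,\rho_i,\rho_j\}.$$
Its row sums $\rho_i'$ are at most 1. The total weight removed is at most $2\sum_i(\rho_i-1)_+\le2\eta n$, so $\sum_i(1-\rho_i')\le3\eta n$. Hence $D=\{i:\rho_i'<1-\delta\}$ has at most $\sigma n$ nodes.

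Take a spreading matrix for $D$, multiply its $i$-th row by $1-\rho_i'$, and call the result $Q$. Its column sums are at most $\delta$. Thus
$$P=\frac{M'+Q+Q^T}{1+\delta}$$
is a symmetric gossip matrix, with row sums at least $\lambda=(1-\delta)/(1+\delta)$.

For $|S|\le\sigma n$, (7) and the column bound give $P(S,S)\le3\delta|S|/(1+\delta)\le4\delta\pi(S)$. For $h\in[-1,1]^V$, trimming lowers $\mathcal E_M(h)$ by at most $4\eta n$. So (10) gives condition 3 of Lemma 8, and
$$\gamma_{\rm sym}\ge\frac{1-\delta}{1+\delta}-4\sqrt\delta.$$
Since $\delta$ was arbitrary, this and (1) prove Theorem 5. ∎

## V. APPLICATIONS

### A. Asynchronous Time

Theorems 1 and 3, together with (1), give the following.

**Corollary 1:** Let $m\ge2$ and $a>0$. Whp, for all $\epsilon\le1/4$, the natural and the optimal algorithms both have $\epsilon$-averaging time $\Theta(\log\epsilon^{-1})$.

*Implication.* On these networks, solving the semidefinite program does not change the order of the averaging time. For $a=1$ and large $m$, it asymptotically doubles the spectral gap. The natural algorithm is held to $1/2$ by rare nodes whose neighbors are all hubs, since a hub almost never calls them. The factor 2 concerns the gap, as Theorem 1 determines the time only up to constants.

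### B. Synchronous Time

Suppose that time proceeds in rounds, and that each node talks to at most one neighbor per round. An algorithm then averages over a matching in each round. We allow the matchings to depend on the graph and on the current values. Let $T_{\rm sync}$ be the least $1/4$-averaging time, in rounds, of any such algorithm.

**Corollary 2:** Let $m\ge2$ and $a>0$. Whp $T_{\rm sync}=\Theta(1)$ if $m\chi>1$, and $T_{\rm sync}=n^{1-m\chi+o(1)}$ if $m\chi\le1$.

*Proof:* Let $P$ attain $\gamma_{\rm sym}$. In each round, mark every pair $\{i,j\}$ independently with probability $P_{ij}/4$, and keep the marked pairs that meet no other marked pair. Each pair is kept with probability at least $P_{ij}/8$. So the expected squared error is multiplied by at most $1-\gamma_{\rm sym}/16$ in each round. Theorem 4 and Markov's inequality give the upper bounds.

The lower bounds are trivial unless $m\chi<1$. In that case, start from the indicator of the set $S$ in (6). At most one node of $S$ changes its value in each round. During the first $|S|/2$ rounds, at least half of $S$ therefore still holds the value 1, while the average is at most $1/2$. The relative error is at least $8^{-1/2}>1/4$. ∎

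*Implication.* The two time models are treated as interchangeable in [BGPS05]. For $a=1$ they do agree up to a factor $n^{o(1)}$, and up to a constant when $m\ge3$. With heavier tails they can differ polynomially. For $m=2$ and degree exponent $2.2$, every schedule of matchings needs $n^{2/3-o(1)}$ rounds, while natural asynchronous gossip takes constant time.

## VI. CONCLUSION

On preferential attachment graphs with $m\ge2$, the natural gossip algorithm is optimal up to a constant factor for every degree exponent above 2. In the standard model, the best improvement in its spectral gap tends to 2 as $m$ grows. Symmetric and synchronous algorithms also take constant time when $a(m-1)>1$, and they are polynomially slower when $a(m-1)<1$.

At the threshold $a(m-1)=1$, we have determined their running time only up to a factor $n^{o(1)}$. It also remains open whether $\gamma_{\rm nat}$ and $\gamma^*$ converge for fixed $m$, and to what limits.
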